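# A SHORT PROOF OF GEOMETRIC LOSS DECAY FOR PYRAMID LINEAR NETS WITH BOUNDED SPECTRUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fang et al. (2021) motivate their preconditioning layer with a theorem on deep pyramid linear nets: gradient descent with an explicit step size shrinks the quadratic loss geometrically while the singular values of each layer $l$ remain in an interval $[\mu_l,\tau_l]$, where $\tau_l\ge1$. We give a short algebraic proof that multiplies out one update and keeps the progress of a single layer. It uses the original step size and covers the last step, which may violate the spectral bounds. The printed rate needs one condition that the statement omits: $\mu_r\le 1$ at the widest layer $r$. We prove the printed rate under this condition, show that it can fail for any value $\mu_r>1$, and prove a corrected rate for all $\mu_l\ge0$.

## 1 INTRODUCTION

Deep linear nets are a convenient model for studying how the weight spectrum affects training. For these nets, Hu et al. (2020) established a benefit of orthogonal initialization. Fang et al. (2021) then considered the spectrum along the whole trajectory and stated a geometric rate that lasts as long as the spectrum stays bounded.

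The standard route to such a rate (Polyak, 1963) bounds the gradient from below and applies the descent lemma for smooth functions. Smoothness is awkward here for two reasons. The curvature of the loss depends on the residual, so the residual must be controlled between iterates. Moreover, the theorem includes a step whose endpoint may lie outside the region where the weights are bounded.

Neither issue requires a smoothness analysis. The new residual is a polynomial in the layer updates, and its coefficients involve only the current weights. We bound this polynomial directly.

**Summary of contributions.** We prove that, under spectral norm bounds at the current point and with the step size of Fang et al. (2021), one gradient step lowers the squared residual by at least the step size times the squared gradient norm of any single layer. For pyramid nets, choosing the widest layer $r$ gives a geometric rate. This rate implies their Theorem 1, with unchanged constants and range of iterations, whenever $\mu_r\le1$. A scalar example shows that the threshold $1$ cannot be raised. Beyond basic matrix norm inequalities, the proof uses only the binomial theorem, AM–GM and Cauchy–Schwarz.

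### 1.1 RELATED WORK

The closest work is Fang et al. (2021), to whom the theorem is due, together with its successor Wang et al. (2026), which also gives a version of the theorem. We did not have access to the proofs in these two papers, so our claim of simplicity rests on a comparison with the standard route rather than with their text. There are three differences. First, we form no Jacobian, tangent kernel or Hessian. Second, we need no Lipschitz estimate and consider no point between two iterates. Third, one computation handles all steps, including the last.

Several ingredients are known. Splitting the updated product into first-order and higher-order terms appears in Arora et al. (2019), Du & Hu (2019) and Wu et al. (2019). Bounding the gradient from below through one layer of a pyramid net appears in Nguyen & Mondelli (2020). Xu et al. (2025) develop local descent inequalities for two-layer linear models. What we add is an estimate of the higher-order terms that is accurate enough for the prescribed step size at every depth.

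### 1.2 NOTATION AND DEFINITION

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean (Frobenius) norm and inner product, and $\|\cdot\|_2$ for the spectral norm. For $A\in\mathbb R^{m\times m'}$, $\sigma_{\min}(A)$ is the least of its $\min(m,m')$ singular values. (Assigning the value $0$ to wide matrices instead would only make the hypothesis of Theorem 1 more restrictive.) We call $A$ *tall* if $m\ge m'$. In that case,

$$\|AM\|\ge\sigma_{\min}(A)\|M\|,\qquad \|NA^T\|\ge\sigma_{\min}(A)\|N\|. \tag{1}$$

Empty matrix products are identities.

## 2 HOW FAST DOES THE LOSS DECAY?

Collect the inputs and labels as the columns of $X\in\mathbb R^{d_0\times n}$, $X\ne0$, and $Y\in\mathbb R^{d_L\times n}$. The parameters are $\theta=(W_1,\dots,W_L)$ with $W_l\in\mathbb R^{d_l\times d_{l-1}}$. The net is a pyramid: for some $r\in\{1,\dots,L\}$,

$$n\le d_0\le\dots\le d_r,\qquad d_r\ge\dots\ge d_L .$$

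The residual is $E=W_L\cdots W_1X-Y$ and the loss is $\mathcal L(\theta)=\frac12\|E\|^2$. Its gradient with respect to $W_l$ is

$$G_l=(W_L\cdots W_{l+1})^T\,E\,(W_{l-1}\cdots W_1X)^T. \tag{2}$$

Let $\theta(k+1)=\theta(k)-\eta\nabla\mathcal L(\theta(k))$, and let $e(k)$ be the vectorized residual at $\theta(k)$. Fix $\tau_l\ge1$ and $\mu_l\ge0$, and put $a=\|X\|_2\,\tau_1\cdots\tau_L$. The region and constants of Fang et al. (2021) are

$$R=\{\theta\mid \mu_l\le\sigma_{\min}(W_l)\le\|W_l\|_2\le\tau_l,\ \forall l\},$$

$$\beta=La\big(\|e(0)\|+\|X\|\,\tau_1\cdots\tau_L\big),\qquad \mu=\sigma_{\min}(X)^2\prod_{l}\mu_l^2 .$$

We also use $\mu_*=\sigma_{\min}(X)^2\prod_{l\ne r}\mu_l^2$, so that $\mu=\mu_r^2\mu_*$.

**Theorem 1** *For the pyramid net above, let $\eta=1/\beta$ and let $\theta(0),\dots,\theta(K)$ lie in $R$. Then*

$$\|e(k+1)\|^2\le\Big(1-\frac{\mu_*}{\beta}\Big)\|e(k)\|^2,\qquad k=0,\dots,K. \tag{3}$$

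*In particular, if $\mu_r\le1$, then*

$$\|e(k+1)\|^2\le\Big(1-\frac{\mu}{\beta}\Big)\|e(k)\|^2,\qquad k=0,\dots,K. \tag{4}$$

The complete proof is in Appendix A. Nothing is assumed about $\theta(K+1)$.

Inequality (4) is the conclusion of Fang et al. (2021), who print it without the condition $\mu_r\le1$. The condition holds automatically for spectrally normalized weights, which are their motivating case. Sec. 4 shows that it cannot be dropped.

## 3 DESCENT THROUGH ONE LAYER

Theorem 1 follows from two claims. Sec. 3.1 shows that the widest layer has a large gradient. Sec. 3.2 shows that one large layer gradient suffices.

### 3.1 PRELIMINARY: GRADIENT OF THE WIDEST LAYER

For $l=r$, the pyramid shape lets us apply (1) to every factor surrounding $E$ in (2). This gives the first claim (proof in Appendix A.1).

**Claim 3.1** *For a pyramid net and $\theta\in R$, we have $\|G_r\|^2\ge\mu_*\|E\|^2$.*

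### 3.2 PROGRESS IN ONE STEP

The second claim needs neither the pyramid shape nor the lower bounds $\mu_l$ (proof in Appendix A.2).

**Claim 3.2** *Suppose $\|W_l\|_2\le\tau_l$ and $\tau_l\ge1$ for all $l$, and $\eta>0$ satisfies $\eta La(\|E\|+a)\le1$. Let $E^+$ be the residual after every $W_l$ is replaced by $W_l-\eta G_l$. Then, for any layer $r$,*

$$\|E^+\|^2\le\|E\|^2-\eta\|G_r\|^2 .$$

To first order, the step lowers $\|E\|^2$ by $2\eta\sum_l\|G_l\|^2$. The usual descent lemma keeps half of this amount. We keep only $\eta\|G_r\|^2$, which is all the theorem needs. The rest pays for every higher-order term, even if the weights grow past their bounds during the step.

## 4 WHY THE CONDITION $\mu_r\le 1$?

Fix any $w>1$ and let $\delta>0$. Take a scalar net with

$$L=r=1,\quad X=1,\quad Y=\mu_1=w,\quad W_1(0)=\tau_1=w+\delta .$$

Then $\mu=w^2$ and $\eta^{-1}=\beta=(w+\delta)(w+2\delta)>1$. The iterates $W_1(k)=w+\delta(1-\eta)^k$ stay in $R$ forever.

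At each step, (4) reads $(1-\eta)^2\le1-\eta w^2$, that is, $w^2+\eta\le2$. As $\delta\to0$, the left side tends to $w^2+w^{-2}>2$. Hence (4) fails at every step when $\delta$ is small, and no threshold larger than $1$ is valid in general.

For a numerical instance, take $w=2$ and $\delta=1$. The true ratio of successive losses is $121/144$, whereas (4) would bound it by $2/3$. The bound from (3) is $11/12$.

## 5 CONCLUSION

For pyramid linear nets with step size $1/\beta$, geometric decay of the loss within $R$ follows from one product expansion and the gradient of one layer. The argument gives the rate $1-\mu_*/\beta$ for all $\tau_l\ge1$ and $\mu_l\ge0$, including on a step that leaves $R$. When $\mu_r\le1$, it gives the rate of Fang et al. (2021).

## A PROOFS

### A.1 PROOF OF CLAIM 3.1

By (2), $G_r=W_{r+1}^T\cdots W_L^T\,E\,X^TW_1^T\cdots W_{r-1}^T$. The matrices $W_{r+1}^T,\dots,W_L^T$ and $X,W_1,\dots,W_{r-1}$ are tall. Apply (1) once to each. ∎

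### A.2 PROOF OF CLAIM 3.2

Put

$$u_l=\eta\|G_l\|,\qquad S=\sum_lu_l,\qquad p=(1+S/L)^L-1,\qquad s=\eta La\|E\| .$$

The step size condition says $\eta La^2\le1-s$. By (2) and $\tau_l\ge1$, we have $\|G_l\|\le a\|E\|$. Thus $S\le s\le1$.

**Expanding the product.** Write $E^+-E=\sum_I T_I$, where $I$ runs over the nonempty subsets of $\{1,\dots,L\}$ and $T_I$ is $W_L\cdots W_1X$ with $W_l$ replaced by $-\eta G_l$ for each $l\in I$. By (2), $\langle E,T_{\{l\}}\rangle=-\eta\|G_l\|^2$. Since $\tau_l\ge1$, we have $\|T_I\|\le a\prod_{l\in I}u_l$. AM–GM gives $\prod_l(1+u_l)-1\le p$, so

$$\sum_I\|T_I\|\le ap,\qquad \sum_{|I|\ge2}\|T_I\|\le a(p-S).$$

Insert these into $\|E^+\|^2-\|E\|^2=2\langle E,E^+-E\rangle+\|E^+-E\|^2$ and multiply by $\eta L$:

$$\eta L\big(\|E^+\|^2-\|E\|^2\big)\le-2L\sum_lu_l^2+\underbrace{2s(p-S)+(1-s)p^2}_{=:\,D}. \tag{5}$$

**Bounding $D$.** Let $c=\frac{L-1}{2L}<\frac12$. For $j\ge1$ we have $\binom L{j+1}\le\frac{L-1}2\binom Lj$. Multiplying by $(S/L)^{j+1}$ and summing over $j$ gives $p-S\le cSp$. Consequently,

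$$2(p-S)\le Sp,\qquad (1-c)p\le(1-cs)p\le(1-cS)p\le S,$$

and therefore

$$(1-c)D\le(1-c)s\,Sp+(1-s)Sp=(1-cs)p\,S\le S^2 .$$

By Cauchy–Schwarz,

$$S^2\le\Big(1+\frac{L-1}2\Big)\Big(u_r^2+2\sum_{l\ne r}u_l^2\Big)=(1-c)L\Big(2\sum_lu_l^2-u_r^2\Big).$$

So the right side of (5) is at most $-Lu_r^2=-L\eta^2\|G_r\|^2$. Divide by $\eta L$. ∎

### A.3 PROOF OF THEOREM 1

Let $k\le K$ and suppose $\|e(k)\|\le\|e(0)\|$, which holds for $k=0$. Since $\|X\|_2\le\|X\|$, we have $La(\|e(k)\|+a)\le\beta$. Claims 3.2 and 3.1 therefore apply at $\theta(k)$ and give

$$\|e(k+1)\|^2\le\|e(k)\|^2-\eta\|G_r\|^2\le(1-\mu_*/\beta)\|e(k)\|^2 .$$

In particular $\|e(k+1)\|\le\|e(0)\|$, so (3) follows by induction. If $\mu_r\le1$, then $\mu\le\mu_*$, which gives (4). ∎
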